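\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Temporal Disentanglement\\ under Unknown Nonstationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent processes with time-delayed causal relations can be recovered from a nonlinear mixture, up to permutation and component-wise transformation, when their transitions vary sufficiently with the past and with a discrete state. The proof by Song et al.\ (2023), like its predecessors, differentiates an identity between log-densities repeatedly and solves for derivatives of the mixing. We give a proof without this calculation. Sufficient variability lets log-likelihood ratios approximate the square of any one coordinate at any point, and the square of a linear form is additive only if the form involves a single variable. The mixing needs just one continuous derivative. We also revisit the preliminary step that identifies the hidden states. For a fixed mixing we prove it directly. For an unknown volume-preserving mixing we show that it is false as stated, and we prove it when different states respond differently to the past.
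\end{abstract}

\section{Introduction}

In many time series, the causal relations hold among latent variables that are seen only through a nonlinear mixture. Independence alone does not determine these variables~\cite{hp}. Nonlinear Independent Component Analysis (ICA) therefore uses changes in their distribution, driven by an auxiliary variable~\cite{hst}, by the history~\cite{yao}, or by a hidden Markov chain~\cite{hh}.

Song et al.~\cite{song} combine the last two in two steps. Their Theorem~1 matches the hidden states of two models. Their Theorem~2, the main result, recovers the independent components once the states are matched. Its proof expresses independence as the vanishing of a cross-derivative, expands that derivative through the mixing and its log-determinant, and differentiates once more in the past. This gives a linear system in $2n$ unknowns for each pair of coordinates. The shortest earlier argument that we know, due to Hyv\"arinen et al.~\cite{hst}, derives the same kind of system. Half of its unknowns are second derivatives of the mixing, which play no part in the conclusion. This raises a question:
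\begin{center}
\textbf{\textit{Can the components be identified without deriving a differential equation for the mixing?}}
\end{center}
They can. Log-likelihood ratios are sums of one-variable functions in both the true and the learned coordinates. Sufficient variability provides a combination of them that equals $(z_k-a_k)^2$ to second order at a given point $a$. Magnified in the learned coordinates, this becomes the square of a linear form. It has no cross terms, so the form involves only one coordinate.

Our contributions are the following.
\begin{itemize}
\item We prove the main theorem (Theorem~\ref{thm:z}) in its full nonparametric generality, with less smoothness than the original proof uses. The whole argument is Appendix~\ref{ap:z}, which depends on no other result.
\item We give a self-contained treatment of the hidden states (Theorem~\ref{thm:c}). For unknown mixing it has an assumption that is absent from~\cite{song}. Some such assumption is unavoidable (Example~\ref{ex:flow}).
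\end{itemize}

\section{Problem Formulation}

\subsection{Time Series Generative Model}

A hidden Markov chain $c_t\in\{1,\dots,C\}$ drives latent vectors $z_t\in\R^n$. We observe $x_t=g(z_t)$ for $1\le t\le T$, where $g$ is invertible onto the observation space. Call a value $w=(u,c)$ of $(z_{t-1},c_t)$ a \emph{context}. In each context the components of $z_t$ are independent, with density given by
\begin{equation}\label{eq:model}
\log p(z\mid w)=\sum_{k=1}^n\eta_k(z_k;w).
\end{equation}
Subscripts $k,l$ denote coordinates. As in~\cite{song}, $\eta_k$ is twice differentiable in $z_k$, with derivatives $\eta_k'$ and $\eta_k''$, and these three functions are differentiable in $u$.

\subsection{Identifiability of Latent Causal Processes}

Let $\hat z_t=\hat g^{-1}(x_t)$ be a learned representation. Then $z_t=h(\hat z_t)$, where $h=g^{-1}\circ\hat g$. We assume that $h$ is a $C^1$ diffeomorphism from an open set $\hat{\mathcal Z}\subseteq\R^n$ onto $\R^n$. The proof in~\cite{song} implicitly assumes more, since it differentiates $\log|\det Dh|$ twice.

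\begin{definition}[identified components]\label{def:id}
The representation $\hat z_t$ \emph{identifies} $z_t$ if $h^{-1}$ is a permutation of the coordinates followed by an invertible transformation of each coordinate.
\end{definition}

Such maps preserve conditional independence, and hence the time-delayed causal relations.

\section{Identifiability Theory}

We treat the hidden states first and the independent components second, numbering the theorems as in~\cite{song}. All proofs are in Appendix~\ref{ap}.

\subsection{Identifiability of Nonstationary Hidden States}

\begin{definition}[Gaussian switching model]
In a \emph{Gaussian switching model}, the transition kernels are pairwise distinct and have the form
\[
K_c(u,z)=p(z\mid u,c)=\mathcal N\big(z;m_c(u),\Sigma_c(u)\big),
\]
with $m_c$ and $\Sigma_c\succ0$ real analytic. We allow non-diagonal $\Sigma_c$ here. The initial laws, given $c_1$, are pairwise distinct nondegenerate Gaussians. Kernels and initial laws used with probability zero are discarded.
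\end{definition}

Song et al.\ cite the identifiability of this family in fixed coordinates~\cite[Theorem~3.1]{bwl}. To apply it, they assert that a volume-preserving mixing keeps a Gaussian law Gaussian. The shear $(a,b)\mapsto(a,b+a^2)$ shows that it need not, and Example~\ref{ex:flow} shows that their Theorem~1 fails when the two models may have different mixings. Case~(i) below covers a common mixing and includes the cited result. Case~(ii) covers unknown mixing, whether or not it preserves volume.

\begin{theorem}[identifiability of the hidden states]\label{thm:c}
Let two Gaussian switching models give the same law to $x_{1:T}$, where $T\ge2$, and let $h$ be an analytic diffeomorphism of $\R^n$. Assume one of the following:
\begin{enumerate}
\item[(i)] $h$ is affine;
\item[(ii)] within each model, the matrix-valued functions $\nabla_u\nabla_z\log K_c$ are pairwise distinct.
\end{enumerate}
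Then the models have the same number of states and, after relabeling, the same transition laws of $x_t$ given $(x_{t-1},c_t)$ and the same law of $c_{2:T}$. In case~(i), after also relabeling $c_1$, they have the same laws of $x_1$ given $c_1$ and the same law of $c_{1:T}$.
\end{theorem}

Condition~(ii) says that the natural parameters $(\Sigma_c^{-1}m_c,\Sigma_c^{-1})$ of two states never differ by a mere constant as functions of $u$.

\subsection{Identifiability of Latent Causal Processes}

For a function $f(u,c)$ of the context, collect its changes in the vector
\[
\Delta f=\big(\nabla_uf(u,1),\dots,\nabla_uf(u,C),\ f(u,2)-f(u,1),\dots,f(u,C)-f(u,C-1)\big).
\]

\begin{theorem}[identifiability of the independent components]\label{thm:z}
In the model~\eqref{eq:model}, suppose that the components of $\hat z_t$ are independent given $(\hat z_{t-1},c_t)$. Assume \emph{sufficient variability}: for each $z\in\R^n$, the $2n$ vectors
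\[
s_k=\Delta\eta_k'(z_k;\cdot),\qquad \mathring s_k=\Delta\eta_k''(z_k;\cdot),\qquad k=1,\dots,n,
\]
are linearly independent as functions of $u$. Then $\hat z_t$ identifies $z_t$.
\end{theorem}

These are the hypotheses used in the proof of Theorem~2 of~\cite{song}. The statement printed there has two slips: it omits $c_t$ from the conditioning, and it interchanges the last $C-1$ entries of $s_k$ and $\mathring s_k$. Either slip, read literally, makes the statement false (Appendix~\ref{ap:ex}).

Together, the two theorems remove the need to observe $c_t$.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:c}, suppose that both models have diagonal transition covariances and that the true model has sufficient variability. Then $\hat z_t$ equals $z_t$ up to permutation, scaling and translation. In particular, all the conclusions of case~(i) hold.
\end{corollary}

\section{Related Work}

\paragraph{Nonlinear ICA for Time Series}
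Sufficient variability and the comparison of log-densities across contexts come from Hyv\"arinen et al.~\cite{hst}. With observed states, Theorem~\ref{thm:z} appears in Yao et al.~\cite{yao}. The cross-derivative equations of~\cite{hst} are still the route taken in the recent unified treatment~\cite{yi}. Step~2 of our proof is the dual form of the usual rank argument. The saving is that those equations are never derived.

Two other ideas are close to ours. Sorrenson et al.~\cite{gin} identify Gaussian components from the exact sufficient statistics $z_k$ and $z_k^2$. Montagna~\cite{montagna} observes that second derivatives of the mixing drop out of the Hessian of a log-likelihood ratio at a critical point, such as the common mean of Gaussian sources. An eigenvalue argument then gives the Jacobian at that point. We use variability to create a critical point wherever we wish, with a Hessian of rank one. Neither Gaussianity nor eigenvalues are then needed.

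\paragraph{Markov Switching Models}
Linear independence is the classical tool for finite mixtures~\cite{ys}. Balsells-Rodas et al.~\cite{bwl} extend it to switching models by induction on time, and our case~(i) is a condensed form of their argument. Their later work~\cite{bxsl} allows unknown $C^1$ mixing, under sticky switching and separation conditions, with covariances that do not depend on the past. Condition~(ii) resembles the distinct cross-ratio condition of Hu and Shum~\cite{hs}. Lemma~\ref{lem} below is an elementary relative of Ax's theorem~\cite{ax}, and its first half is the standard shortest-relation argument of differential algebra. The use of flows for counterexamples follows Buchholz et al.~\cite{bbs}.

\section{Conclusion and Discussion}

\textbf{Conclusion.} The identifiability of the components follows from the invariance of likelihood ratios and one Taylor expansion. The argument does not use the dimension of $u$, so it also covers longer time lags.

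\noindent\textbf{Limitation.} With unknown mixing, the hidden states cannot be identified under the assumptions of~\cite{song} alone. Condition~(ii) is sufficient, but we do not claim that it is necessary. Instantaneous causal relations remain excluded from Theorem~\ref{thm:z}.

\appendix
\section{Identifiability}\label{ap}

\subsection{Identifiability of Nonstationary Hidden States}

Let $\mathcal R$ be the ring of finite sums $\sum_i\alpha_i(u)\beta_i(z)$, with $\alpha_i,\beta_i$ real analytic on $\R^n$. It is closed under partial derivatives. Say that $\varphi$ \emph{splits} if $\varphi=\alpha(u)+\beta(z)$, or equivalently $\nabla_u\nabla_z\varphi=0$. The following lemma is needed only for case~(ii).

\begin{lemma}\label{lem}
Let $\varphi_1,\dots,\varphi_N\in\mathcal R$, and suppose that no difference $\varphi_i-\varphi_j$ with $i\ne j$ splits. If $\sum_jr_je^{\varphi_j}=0$ with $r_j\in\mathcal R$, then every $r_j$ is zero.
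\end{lemma}

\begin{proof}
Otherwise take a nontrivial relation with the fewest nonzero terms $f_j=r_je^{\varphi_j}$. It has at least two, say $f_1$ and $f_2$. For any partial derivative $\partial$, the identity
\[
\sum_j e^{-\varphi_1}(f_1\,\partial f_j-f_j\,\partial f_1)=0
\]
is a shorter relation of the same type, so all its terms vanish. Thus $f_2$ is a constant multiple of $f_1$ on a ball, and hence everywhere. With $\varphi=\varphi_2-\varphi_1$, we obtain $re^{\varphi}=\tilde r$ for some nonzero $r,\tilde r\in\mathcal R$. We show that $\varphi$ splits, which is a contradiction.

Let $L$ be the field generated over $\R$ by the finitely many functions of $u$ that occur in $r$ and $\tilde r$. The analytic functions $f(u)$ with $e^f\in L$ form an additive group $G$. It contains $\varphi(\cdot,z)$ for all $z$ in a ball $B$ on which $r(\cdot,z)\not\equiv0$.

The functions $\partial_{z_i}\varphi(\cdot,z)$, for $z\in B$ and $i\le n$, span a finite-dimensional space $E$. Choose a basis $\partial_{z_{i_j}}\varphi(\cdot,z^j)$ among them. Near $\tau=0$, the map
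\[
\tau\longmapsto\sum_j\big[\varphi(\cdot,z^j+\tau_je_{i_j})-\varphi(\cdot,z^j)\big]
\]
takes values in $E\cap G$, and its derivative at $0$ is an isomorphism onto $E$. So the group $G$ contains a neighborhood of $0$ in $E$, and therefore all of $E$.

If some $f\in E$ were nonconstant, the functions $e^{\lambda f}\in L$, $\lambda\in\R$, would be linearly independent, because the range of $f$ contains an interval. Infinitely many rationally independent values of $\lambda$ would then give algebraically independent elements of $L$. This is impossible in a finitely generated field. Hence $\nabla_u\nabla_z\varphi=0$ for $z\in B$, and by analyticity everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:c}]
Express both models in the coordinates $z=g^{-1}(x)$. List the kernels of both, without repetition, as $K_1,\dots,K_N$. We claim that, for analytic functions $a_j$,
\begin{equation}\label{eq:ind}
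\sum_ja_j(u)K_j(u,z)\equiv0\quad\Longrightarrow\quad a_1=\dots=a_N=0.
\end{equation}

\emph{Case (i).} Distinct Gaussian densities are linearly independent. Indeed, they are multiples of $e^{Q_j}$ for distinct polynomials $Q_j$ with $Q_j(0)=0$, so along a generic ray one term of any nontrivial combination dominates the others. Here all the $K_j(u,\cdot)$ are Gaussian, and by analyticity they are distinct for a dense set of $u$. The $a_j$ vanish on that set, hence everywhere.

\emph{Case (ii).} Each $\log K_j$ lies in $\mathcal R$: it is a quadratic polynomial in $z$ or in $h^{-1}(z)$ with coefficients analytic in $u$, plus a log-determinant that depends only on $z$. Group together the kernels whose log-ratios split. By Lemma~\ref{lem}, the sum in~\eqref{eq:ind} vanishes on each group separately. Splitting is unaffected by the change of coordinates, so a group contains at most one kernel from each model. A group of one gives $a_j=0$. For a group of two, integrating $a_iK_i+a_jK_j=0$ over $z$ gives $a_j=-a_i$. Then $a_i(K_i-K_j)=0$, so $a_i=0$ by analyticity. This proves~\eqref{eq:ind}.

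In the rest of this proof, subscripts on $z$ denote time. The density of the first model is
\[
\sum_{J=(j_2,\dots,j_T)}q_J(z_1)\prod_{t=2}^TK_{j_t}(z_{t-1},z_t),
\qquad q_J(z_1)=\sum_{c_1}P(c_1,J)\,p(z_1\mid c_1),
\]
where $P(c_1,J)=0$ if $J$ uses a kernel that the model lacks. The second model has the same form with coefficients $\hat q_J$. Subtract the two densities and apply~\eqref{eq:ind} at times $T,T-1,\dots,2$ in turn. This gives $q_J=\hat q_J$ for every $J$.

Integrating over $z_1$ shows that every sequence of kernels has the same probability in both models. They therefore use the same kernels, with the same law of $c_{2:T}$. In case~(i), $q_J=\hat q_J$ is an identity between combinations of Gaussians. Their linear independence matches the initial laws and the weights $P(c_1,J)$.
\end{proof}

\subsection{Identifiability of Latent Causal Processes}\label{ap:z}

Call a function on a box \emph{additive} if it is a sum of functions of one coordinate each. On a box containing $0$, this means $f(y)-f(0)=\sum_i[f(y_ie_i)-f(0)]$. Hence additivity passes to pointwise limits.

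\begin{proof}[Proof of Theorem~\ref{thm:z}]
Let $V$ be the linear span of the constants and the log-likelihood ratios $\log p(\cdot\mid w)-\log p(\cdot\mid\tilde w)$, over all pairs of contexts. Fix a point $a=h(b)$ and an index $k$.

\emph{Step 1: every $F\in V$ is additive, and so is $F\circ h$ on a box around $b$.}
The first claim follows from~\eqref{eq:model}. For the second, conditioning on $\hat z_{t-1}$ is the same as conditioning on $z_{t-1}$. So in context $w$, the positive continuous density $p(h(y)\mid w)\,|\det Dh(y)|$ of $\hat z_t$ factorizes, and its logarithm is additive.\footnote{Independence for almost every $u$ is enough, because the log-density is continuous in $u$.} The determinant cancels in a ratio.

\emph{Step 2: some $F\in V$ satisfies $F(z)=(z_k-a_k)^2+o(|z-a|^2)$.}
The linear map
\[
V\to\R^{2n},\qquad F\mapsto\big(\partial_lF(a),\,\partial_l^2F(a)\big)_{l\le n}
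\]
is onto. Otherwise some nontrivial combination $\sum_l[\alpha_l\eta_l'(a_l;w)+\beta_l\eta_l''(a_l;w)]$ would not depend on $w$. Applying $\Delta$ would give $\sum_l(\alpha_ls_l+\beta_l\mathring s_l)=0$, contrary to sufficient variability. So we can choose $F$ with $F(a)=0$, with $\partial_k^2F(a)=2$, and with the other $2n-1$ derivatives zero. Taylor's formula for each one-variable summand gives the claim.

\emph{Step 3: magnify at $b$.}
Since $h(b+\varepsilon y)=a+\varepsilon Dh(b)y+o(\varepsilon)$,
\[
\lim_{\varepsilon\to0}\ \varepsilon^{-2}F\big(h(b+\varepsilon y)\big)=\big(\nabla h_k(b)\cdot y\big)^2 .
\]
By Step~1 this limit is additive in $y$. It thus has no cross terms, so $\nabla h_k(b)$ has at most one nonzero entry.

This holds for all $k$ and $b$, so the invertible matrices $Dh$ and $D(h^{-1})$ are everywhere scaled permutation matrices. By continuity, the permutation in $D(h^{-1})$ is constant on $\R^n$. Each component of $h^{-1}$ is therefore a strictly monotone function of its own single coordinate.
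\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:c}, the law of $\hat z_t$ in each true context is a transition law of the second model, so it is Gaussian with independent components. Theorem~\ref{thm:z} applies. Each resulting monotone map carries one Gaussian law to another, and comparing quantiles shows that it is affine.
\end{proof}

\subsection{Discussion on Assumptions}\label{ap:ex}

The following examples account for the differences between our statements and those printed in~\cite{song}. In both, $n=2$ and $g$ is the identity.

\begin{example}[the entries of $s_k$ and $\mathring s_k$]
Let $z_t=z_{t-1}+\mu_{c_t}+\epsilon_t$, with standard Gaussian noise and $(\mu_1,\mu_2,\mu_3)=(0,e_1,e_2)$. With their last two entries interchanged as in~\cite{song}, the vectors are
\[
s_k=(e_k,e_k,e_k,0,0),\qquad \mathring s_1=(0,\dots,0,1,-1),\qquad \mathring s_2=(0,\dots,0,0,1).
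\]
They are linearly independent. Yet every rotation of $z_t$ has independent components in every context.
\end{example}

\begin{example}[the hidden states]\label{ex:flow}
Let the $c_t$ be independent and uniform on five states. Take the parent sets to be empty, as~\cite{song} allows, and let the initial and transition laws be
\[
\mathcal N(0,I),\quad \mathcal N(e_1,I),\quad \mathcal N(e_2,I),\quad
\mathcal N(0,\operatorname{diag}(2,1)),\quad \mathcal N(0,\operatorname{diag}(1,2)).
\]
Up to additive constants, the log-ratios against the first law are $z_k$ and $z_k^2/4$ for $k=1,2$. So sufficient variability holds, with either arrangement of the entries. The observations are independent draws from the average $\rho$ of these five densities.

\emph{Conditioning on $c_t$ is needed in Theorem~\ref{thm:z}.}
The Darmois transformation~\cite{hp}, built from successive conditional distribution functions, maps $\rho$ smoothly to the uniform law on a square. The components of $\hat z_t$ are then independent given $\hat z_{t-1}$. The transformation is not of the form in Definition~\ref{def:id}, because the two coordinates have covariance $-1/25$ under $\rho$.

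\emph{Volume preservation does not suffice in Theorem~\ref{thm:c}.}
The vector field $(\partial_2\rho,-\partial_1\rho)$ is analytic, bounded, divergence-free and orthogonal to $\nabla\rho$. Its flow $H_\tau$ therefore consists of analytic diffeomorphisms that preserve both area and $\rho$. The same latent model with mixing $\hat g=H_\tau$ gives the same observed law, and both models meet the assumptions of Theorem~1 of~\cite{song}.

For small $\tau\ne0$, the map $H_\tau$ is not the identity. Since $H_\tau(z)-z\to0$ at infinity, it is not affine either. An area-preserving map of the form in Definition~\ref{def:id} must be affine, so $\hat z_t$ does not identify $z_t$. By Theorem~\ref{thm:z}, the transition laws of the two models cannot agree under any relabeling.
\end{example}

\end{document}
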